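# Higher order dynamical systems for inverse quasi-variational inequalities: a root test and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistep projection algorithms for inverse quasi-variational inequalities with an $L$-Lipschitz, $\eta$-strongly monotone mapping and a constraint set whose projection varies with modulus $\rho<\eta$. First, we show that the worst-case rate of every such algorithm, of any order, is governed by the roots of its characteristic polynomial, once the projection parameter is a large enough multiple of $L$. This root test is necessary and sufficient up to constant factors, although the residual driving the algorithm is neither smooth nor monotone. Next, we pass to continuous systems of any order. Finally, we determine what inertia can achieve. With $\kappa=L/(\eta-\rho)$, the best inertial algorithms of order one, two and three have complexity of order $\kappa^2$, $\kappa^{3/2}$ and $\kappa$, respectively. No deterministic algorithm improves on the last.

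**Mathematics Subject Classification (2010).** 47J20, 49J40, 65K15, 93D10.

**Key Words.** Inverse quasi-variational inequality; higher order dynamical system; inertial algorithm; linear convergence; optimal complexity.

## 1 Introduction

Given a mapping $F$ and a closed convex set $C\subset\mathbb R^d$, the variational inequality problem (VIP) asks for $z^*\in C$ with $\langle F(z^*),z-z^*\rangle\ge0$ for all $z\in C$. In road pricing one chooses a toll $x$ and observes a flow $V(x)$, so the available mapping is $V=F^{-1}$ [1]. If the admissible flows also depend on the toll, one arrives at the inverse quasi-variational inequality problem (IQVIP): find $x^*\in\mathbb R^d$ such that
$$V(x^*)\in\psi(x^*),\qquad \langle x^*,z-V(x^*)\rangle\ge0\quad\forall z\in\psi(x^*).\tag{1}$$
We assume throughout:

- $(\Gamma_1)$ $\psi$ has nonempty closed convex values;
- $(\Gamma_2)$ $V$ is $L$-Lipschitz and $\eta$-strongly monotone;
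- $(\Gamma_3)$ $\|P_{\psi(x)}(u)-P_{\psi(x')}(u)\|\le\rho\|x-x'\|$ for all $x,x',u$, where $\rho<\eta$ and $P$ is the metric projection.

The restriction $\rho<\eta$ is needed: for $V(x)=\eta x$ and $\psi(x)=\{\eta x+c\}$ with $c\ne0$ there is no solution. We put
$$\delta=\eta-\rho,\qquad\kappa=L/\delta.$$

For every $\mu>0$, the solutions of (1) are the zeros of the residual
$$B(x)=V(x)-P_{\psi(x)}(V(x)-\mu x).$$
Dey and Reich [2] studied a first order system driven by $B$. They proved linear convergence of its discretization for moving sets $\psi(x)=\Psi+h(x)$, and Trinh and Vuong [3] removed the moving set condition. Hai, Trinh and Vuong [4] then introduced a second order system and the algorithm
$$x_{n+1}=x_n+(1-\sigma)(x_n-x_{n-1})-\tau B(x_n).\tag{2}$$
They proved linear convergence for $0<\sigma<1$, under a hypothesis that forces $L<\sqrt2\,\eta$. Tran studied further second order systems [5], and third order systems for a related problem [6]. These works expect a higher order to give a faster algorithm, but for IQVIPs the evidence has been numerical. This suggests two questions.

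**Q1:** Which dynamical systems driven by $B$ converge, and at what rate?

**Q2:** Does a higher order reduce the number of iterations, and by how much?

We consider all explicit systems of order $p$ with constant real coefficients:
$$\sum_{j=0}^{p}a_jx_{n+j}+\sum_{j=0}^{p-1}b_jB(x_{n+j})=0\quad(n\ge0),\qquad a_p=1,\quad\sum_{j=0}^pa_j=0.\tag{3}$$
They include heavy ball, Nesterov-type, optimistic and multistep inertial iterations on $B$. Put $a(z)=\sum a_jz^j$, $b(z)=\sum b_jz^j$, and
$$\Omega(m,\ell)=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge m,\ |\lambda|\le\ell\},$$
$$R(m,\ell)=\max\{|z|:\ a(z)+\lambda b(z)=0\text{ for some }\lambda\in\Omega(m,\ell)\}.$$
The *worst-case rate* $r^*$ of (3) is the supremum of $\limsup_n\|x_n-x^*\|^{1/n}$ over all dimensions, problems satisfying $(\Gamma_1)$–$(\Gamma_3)$, and starting points.

Our answer to Q1 is that, for an absolute constant $C_0$, for $\mu\ge C_0p^2L$ and $L\ge2\eta$,
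$$R(\delta,L/2)\ \le\ r^*\ \le\ \sqrt{R(\delta/2,\,2\mu)}\tag{4}$$
whenever the right side is less than $1$. So for $\mu=C_0p^2L$, scalar linear problems are the worst ones, up to constant factors in $\delta$, in $L$ and in the number of iterations.

This also answers Q2. For $L\ge4\eta$ and $\varepsilon\to0$, the worst-case number of iterations needed to reduce the error by a factor $\varepsilon$ has the following exact order.

| Algorithm, with its best parameters | Iterations |
|---|---|
| First order, or (2) with $0<\sigma\le1$ | $\kappa^2\log(1/\varepsilon)$ |
| Algorithm (2) with any $\sigma$ | $\kappa^{3/2}\log(1/\varepsilon)$ |
| Third order inertial algorithm | $\kappa\log(1/\varepsilon)$ |
| Best deterministic algorithm, counting evaluations of $V$ | $\kappa\log(1/\varepsilon)$ |

The closest earlier results concern unconstrained monotone equations. Spectral analysis gives local rates there [7]. Negative inertia was proposed in [8], and Zhang and Wang [9] found its local exponent $3/2$. Zhang, Bao, Lessard and Grosse [10] obtained that exponent globally from numerically solved semidefinite programs. For VIPs, the order $\kappa$ is classical for methods of extragradient type [11, 12].

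These results use monotonicity of the operator, which $B$ lacks. For example, let $\psi\equiv\mathbb R\times\{0\}$ and $V(u,v)=(\eta u-\ell v,\ell u+\eta v)$. Then $B(u,v)=(\mu u,\ell u+\eta v)$, which is monotone only if $\mu\ge\ell^2/(4\eta)$. Nor does linear analysis predict global rates in general. In smooth strongly convex minimization the heavy ball method accelerates on quadratics, but not on the whole class [13].

Section 2 collects facts about the residual and about Fourier series. Section 3 proves the root test in discrete and continuous time. Section 4 derives the optimal rates, and Section 5 gives applications.

## 2 Preliminaries

Define
$$N(x)=-P_{\psi(x)}(V(x)-\mu x),\qquad Y(x)=x-B(x)/\mu,\qquad \beta_x(u)=\sup_{z\in\psi(x)}\langle-z-N(x),u\rangle .$$
Thus $B=V+N$. The convergence proof uses $\psi$ only through the next result. Part (a) is the contraction argument behind the existence theorem of [2].

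**Proposition 2.1.**

(a) *$Y$ is Lipschitz with constant $1-\delta/\mu+L^2/(2\mu^2)$. The IQVIP has a unique solution $x^*$.*

(b) *Each $\beta_x$ is convex, lower semicontinuous and nonnegative, and $\beta_x(Y(x))=0$. All $\beta_x$ have the same effective domain. For $u,v$ in this domain,*
$$\beta_x(v)-\beta_x(u)+\beta_{x'}(u)-\beta_{x'}(v)\le\langle N(x)-N(x'),u-v\rangle+\rho\|x-x'\|\,\|u-v\|.\tag{5}$$

*Proof.* (a) We have $-\mu Y(x)=(I-P_{\psi(x)})(V(x)-\mu x)$, and $I-P_{\psi(x)}$ is nonexpansive. Hence $\mu Y$ has Lipschitz constant
$$\sqrt{\mu^2-2\mu\eta+L^2}+\rho\le\mu-\delta+L^2/(2\mu).$$
For large $\mu$, the map $Y$ is a contraction, and its fixed points are the solutions of (1).

(b) Taking $z=-N(x)$ gives $\beta_x\ge0$. The variational characterization of the projection gives $\langle Y(x),-z-N(x)\rangle\le0$ for $z\in\psi(x)$, so $\beta_x(Y(x))=0$.

Let $g_x(u)=\sup_{z\in\psi(x)}\langle-z,u\rangle$, so that $\beta_x=g_x-\langle N(x),\cdot\rangle$. The function
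$$g_x^t(u)=\max_{z\in\psi(x)}\big(\langle-z,u\rangle-\tfrac t2\|z\|^2\big)$$
has gradient $-P_{\psi(x)}(-u/t)$ and increases to $g_x(u)$ as $t\downarrow0$. By $(\Gamma_3)$, the difference $g^t_x-g^t_{x'}$ is $\rho\|x-x'\|$-Lipschitz. Let $t\downarrow0$ and use $g_x(0)=g_{x'}(0)=0$. It follows that $g_x$ and $g_{x'}$ have the same domain, on which their difference is $\rho\|x-x'\|$-Lipschitz. This gives (5). ∎

For $f(\omega)=\sum_{j\in\mathbb Z}f_je^{-ij\omega}$, write $\|f\|_1=\sum|f_j|$. This norm is submultiplicative. The Hankel argument below goes back to [14].

**Proposition 2.2.** *Let $f$ be a bounded rational function of $e^{i\omega}$ of degree at most $m$, where $m\ge1$. Then $\|f\|_1\le(4m+1)\sup|f|$. If $f$ takes values in $[0,1]$ and $\phi\in C^\infty[0,1]$, then $\|\phi\circ f\|_1\le C_\phi m$, where $C_\phi$ depends only on $\phi$.*

*Proof.* Consider the four Hankel matrices $(f_{\pm(i+j+l)})_{i,j\ge0}$, $l=1,2$. Each has operator norm at most $\sup|f|$ and, by Kronecker's theorem, rank at most $m$. So the absolute sum of each diagonal, which is bounded by the trace norm, is at most $m\sup|f|$. These diagonals contain every $f_j$ with $j\ne0$. This proves the first claim.

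For the second, expand $\phi(t)=\sum c_lT_l(2t-1)$ in Chebyshev polynomials. Smoothness gives $\sum(l+1)|c_l|<\infty$, and the first claim gives $\|T_l(2f-1)\|_1\le4ml+1$. ∎

Fix $r\in(0,1)$. Let $\mathcal H$ be the Hilbert space of sequences $u:\mathbb Z\to\mathbb R^d$ with inner product $\langle u,v\rangle_r=\sum r^{-2n}\langle u_n,v_n\rangle$. Put $\hat u(\omega)=\sum u_n(re^{i\omega})^{-n}$. Then $\|u\|_r^2=\int|\hat u|^2$, where $\int$ denotes the mean over $[0,2\pi]$.

Let $\mathcal A$ be the Banach algebra of functions $F=\sum F_je^{-ij\omega}$ with real coefficients and $\|F\|_{\mathcal A}=\sum|F_j|r^{-|j|}<\infty$. It acts on $\mathcal H$ by
$$(Fu)_n=\sum_jF_jr^ju_{n-j},\qquad \widehat{Fu}=F\hat u.$$
We write $F\preceq G$ if $F_j\le G_j$ for all $j$. If $F\succeq0$, we also apply $F$ to nonnegative scalar sequences by the same formula.

Finally, let $\Pi f=\sum r^{|j|}f_je^{-ij\omega}$. This is convolution with the Poisson kernel, a probability density, and $\|\Pi f\|_{\mathcal A}=\|f\|_1$.

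## 3 Higher order dynamical systems

### 3.1 Two inequalities along sequences

To an arbitrary $\xi\in\mathcal H$ we associate the following sequences in $\mathcal H$:
$$y_n=Y(x^*+\xi_n)-x^*,\qquad N_n=N(x^*+\xi_n)-N(x^*),\qquad U_n=\mathcal U(\xi_n).$$
Here $\mathcal U(u)=V(x^*+u)-V(x^*)-\rho u$. This map is $\delta$-strongly monotone, and it is $L$-Lipschitz because $L^2-2\rho\eta+\rho^2\le L^2$. Since $B(x^*)=0$,
$$U+\rho\xi+N=\mu(\xi-y).\tag{6}$$
We represent the solution by an extra index $*$, at which all elements of $\mathcal H$ are given the value $0$. Put $\mathbb Z^*=\mathbb Z\cup\{*\}$.

**Definition 3.1.** A *weight* is an even function $w\in\mathcal A$ with $w\succeq0$, $w^2\preceq w$ and $\|w\|_{\mathcal A}\le\frac12$. Its *energy* is $\mathcal E(u,v)=\langle u,(1-w)v\rangle_r$. We write $\mathcal E(u)=\mathcal E(u,u)$.

Note that $\frac12\le1-w\le\frac32$. With $\bar w=\sum w_jr^j\le\frac12$, set
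$$W_{nm}=r^{-n-m}w_{n-m},\qquad W_{n*}=W_{*n}=(1-\bar w)r^{-2n}\qquad(n,m\in\mathbb Z),$$
and $W_{**}=0$. Then $\sum_{m\in\mathbb Z^*}W_{nm}=r^{-2n}$ for $n\in\mathbb Z$, and therefore
$$\mathcal E(u,v)=\frac12\sum_{n,m\in\mathbb Z^*}W_{nm}\langle u_n-u_m,v_n-v_m\rangle.\tag{7}$$

For a fixed set, the next result is an inequality of Zames–Falb type [15]. What matters here is that a varying set costs exactly the constant $\rho$.

**Proposition 3.1.** *Let $w$ be a weight, let $G\in\mathcal A$ satisfy $|G_j|\le w_j/6$ for all $j$, and put $v=(1+G)^{-1}y$. Then*
$$\mathcal E(N,v)\ge-\rho\sqrt{\mathcal E(\xi)\,\mathcal E(v)}.$$

*Proof.* Let $F=\frac14w-G+\frac12Gw$. Since $w^2\preceq w$, we have $0\preceq F\preceq\frac12w$. Define
$$s=\tfrac12(1-\tfrac12w)^{-1}v,\qquad q=\tfrac12ws,\qquad u_{nm}=s_n+q_m\quad(n,m\in\mathbb Z^*).$$
Then $s-q=\frac12v$ and $\frac12y=(1+G)(1-\frac12w)s$. Hence
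$$u_{nm}-u_{mn}=\tfrac12(v_n-v_m),\qquad s=\tfrac12y+Fs+\tfrac12q.\tag{8}$$
Put $\beta_n(u)=\beta_{x^*+\xi_n}(x^*+u)$, so that $\beta_n\ge0$ and $\beta_n(y_n)=0$ for $n\in\mathbb Z^*$.

We first check that the sums below are finite. By (8), $s=Hy$, where $H=\frac12(1-F-\frac14w)^{-1}\succeq0$ and $\|H\|_{\mathcal A}\le\frac45$. Also $q=\frac12wHy$ and $\|\frac12wH\|_{\mathcal A}\le\frac15$. So each $u_{nm}$ is a countable convex combination of the points $y_j$, $j\in\mathbb Z^*$. By (5) and the Lipschitz continuity of $N$ and $Y$,
$$\beta_n(y_j)\le\text{const}\cdot(\|\xi_n\|^2+\|\xi_j\|^2).$$
Moreover, for $K\in\mathcal A$ with $K\succeq0$ and any scalar sequence $\gamma\ge0$,
$$\sum_m r^{-2m}(K\gamma)_m\le\|K\|_{\mathcal A}\sum_jr^{-2j}\gamma_j.\tag{9}$$
Jensen's inequality now shows that the $u_{nm}$ lie in the common domain of the $\beta_n$, and that $\sum W_{nm}\beta_n(u_{nm})$ and $\sum W_{nm}\beta_n(u_{mn})$ are finite.

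Apply (5) to the indices $n,m$ and the points $u_{nm},u_{mn}$. Multiply by $W_{nm}$ and sum. By (7), (8) and the Cauchy–Schwarz inequality,
$$2\sum_{n,m}W_{nm}\big[\beta_n(u_{mn})-\beta_n(u_{nm})\big]\le\mathcal E(N,v)+\rho\sqrt{\mathcal E(\xi)\mathcal E(v)}.$$
Fix $n\in\mathbb Z^*$ and put $\gamma_j=\beta_n(u_{jn})$. It remains to prove
$$\sum_mW_{nm}\beta_n(u_{nm})\le\sum_jW_{nj}\gamma_j.\tag{10}$$

Suppose $n\in\mathbb Z$. By (8),
$$u_{nm}=\tfrac12y_n+(Fs)_n+\tfrac12(ws)_m+\tfrac12q_n,$$
where the term with index $m$ is absent if $m=*$. The coefficients of the $s_j$ are nonnegative and sum to at most $\frac12$. So $u_{nm}$ is a convex combination of $y_n$, the points $u_{jn}=s_j+q_n$, and $u_{*n}=q_n$. Therefore
$$\beta_n(u_{nm})\le(F\gamma)_n+\tfrac12(w\gamma)_m+\tfrac12\gamma_*,$$
with the same convention for $m=*$. Averaging over $m$ with the probabilities $r^{2n}W_{nm}$ gives
$$r^{2n}\sum_mW_{nm}\beta_n(u_{nm})\le\big((F+\tfrac12w^2)\gamma\big)_n+\tfrac12\gamma_*\le(w\gamma)_n+(1-\bar w)\gamma_*,$$
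which is (10).

Suppose $n=*$. Then $u_{*m}=\frac12(ws)_m$ is a convex combination of the points $u_{j*}=s_j$ and $y_*=0$. So $\beta_*(u_{*m})\le\frac12(w\gamma)_m$, and (10) follows from (9). ∎

The second inequality says that a monotone Lipschitz map acts on frequencies like a linear map, up to an error bounded by its energy. Its starting point (11) combines the transportation formula of [16] with an estimate for approximate solutions from [17].

**Proposition 3.2.** *Let $f$ be real and even, with $\|f\|_1\le A$. Let $w$ be a weight such that $r^{|j|}\sum_l|f_lf_{j-l}|\le8A^2w_j$ for all $j$. Then $T=\Pi(f^2)$ satisfies*
$$\int T|\hat U|^2\le2L^2\int T|\hat\xi|^2+128A^2L\,\mathcal E(U,\xi).$$

*Proof.* Put $D_{ij}=\langle U_i-U_j,\xi_i-\xi_j\rangle\ge0$. Fix $m\in\mathbb Z$, and let $\nu$ be a probability on $\{i\ge m\}\cup\{*\}$, a set on which $\xi$ is bounded. Denote $\nu$-means by $\bar\xi$ and $\bar U$. For every $z$, monotonicity gives
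$$0\le\sum_i\nu_i\langle U_i-\mathcal U(z),\xi_i-z\rangle=\frac12\sum_{i,j}\nu_i\nu_jD_{ij}+\langle\bar U-\mathcal U(z),\bar\xi-z\rangle.$$
Take $z=\bar\xi+(\bar U-\mathcal U(\bar\xi))/(2L)$. By Lipschitz continuity,
$$\|\bar U-\mathcal U(\bar\xi)\|^2\le2L\sum_{i,j}\nu_i\nu_jD_{ij}.\tag{11}$$

Let $c_i$, $i\ge m$, be real numbers with $\sum|c_i|\le A$. Apply (11) to $\nu_i=c_i^+/A$ and to $\nu_i=c_i^-/A$, placing the remaining mass at $*$. Subtracting the two means and using Lipschitz continuity again gives
$$\Big\|\sum c_iU_i\Big\|^2\le2L^2\Big\|\sum c_i\xi_i\Big\|^2+8L\sum_{i,j}|c_ic_j|D_{ij}+16LA\sum_i|c_i|D_{i*}.$$
Choose $c_i=f_{n-i}$ for $i\ge m$. Multiply by $(1-r^2)r^{-2m}$ and sum over $n,m\in\mathbb Z$, using
$$\sum_{m\le\min(i,j)}(1-r^2)r^{-2m}=r^{-i-j}\,r^{|i-j|}.$$
All sums converge absolutely. The squared norms become $\int T|\hat U|^2$ and $\int T|\hat\xi|^2$. The last two terms sum to at most
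$$64LA^2\sum_{i,j\in\mathbb Z}W_{ij}D_{ij}+32LA^2\sum_iW_{i*}D_{i*}\le128LA^2\,\mathcal E(U,\xi).\qquad∎$$

### 3.2 Linear convergence

Monotonicity of $V$ gives information about $\xi$, while the projection gives information about $y$. We shall filter $y$ so that it matches $\xi$ at the frequencies where the system has no damping to spare. Proposition 3.1 permits this filtering, and Proposition 3.2 controls the other frequencies.

Put $\theta=\mu/(\mu-\delta/2)$. Let $\Delta\subset\mathbb C$ be the union of the closed discs with diameters $[0,\theta]$ and $[-1,\frac13]$. Both discs contain $0$, so $t\Delta\subset\Delta$ for $0\le t\le1$.

Call a real rational function $J$ *admissible* if it has degree at most $p$, vanishes at infinity, and maps $\{|z|\ge r^2\}$ into $\Delta$. It then has an expansion $J(z)=\sum_{j\ge1}J_jz^{-j}$. We write $(Jy)_n=\sum_{j\ge1}J_jy_{n-j}$, which is the action of $J(re^{i\omega})\in\mathcal A$.

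**Proposition 3.3.** *There are absolute constants $C_0\ge100$ and $C$ with the following property. If $\mu\ge C_0p^2L$ and $J$ is admissible, then every $\xi\in\mathcal H$ satisfies*
$$\|\xi\|_r\le C\,\frac\mu\delta\,\|\xi-Jy\|_r.$$

*Proof.* Since $\mu\ge100L$, we have $\theta\le1.01$, and $Y$ is $1.01$-Lipschitz. Put $\varphi=\xi-Jy$.

*Step 1: the filter and the weight.* Let $k(\omega)=1-J(r^2e^{i\omega})$. The expansion of $J$ shows that
$$K:=\Pi k=1-J(re^{i\omega}).$$
Fix a smooth $\phi:[0,1]\to[0,1]$ that equals $1$ on $[0,\frac15]$ and $0$ on $[\frac12,1]$. For $\alpha>0$ put
$$h=\frac{\alpha^2}{\alpha^2+|k|^2},\qquad f=\phi(h).$$
Then $f$ is real and even. It vanishes where $|k|\le\alpha$ and equals $1$ where $|k|\ge2\alpha$.

The functions $h$ and $kh$ are rational in $e^{i\omega}$, of degree at most $3p$, and $|kh|\le\alpha/2$. Also $(1-f^2)k=\phi_1(h)\,kh$, where $\phi_1(t)=(1-\phi(t)^2)/t$ is smooth. By Proposition 2.2, there is an absolute constant $C_1\ge1$ with
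$$\|f\|_1\le A:=C_1p,\qquad\|(1-f^2)k\|_1\le C_1p^2\alpha.$$
Choose $\alpha=1/(100C_1p^2)$, and set
$$E=\Pi\big((1-f^2)k\big),\qquad G=(1-E)^{-1}-1.$$
Then $\|E\|_{\mathcal A}\le\frac1{100}$ and $\|G\|_{\mathcal A}\le\frac1{99}$. Define the even function $w^0$ by
$$w^0_j=6(|G_j|+|G_{-j}|)+\frac{r^{|j|}}{8A^2}\sum_l|f_lf_{j-l}|.$$
Its norm is at most $\frac{12}{99}+\frac18<\frac14$. Let $w=\frac12(1-\sqrt{1-4w^0})$, defined by its power series in $w^0$, whose coefficients are nonnegative. Then $w=w^0+w^2$ and $\|w\|_{\mathcal A}\le\frac12$. So $w$ is a weight satisfying the hypotheses of Propositions 3.1 and 3.2.

*Step 2: a pointwise inequality.* Put
$$S=\Pi(f^2k),\qquad T=\Pi(f^2),\qquad Z=\Pi(f^2|k|^2).$$
Then $E=K-S$. By the Cauchy–Schwarz inequality and the choice of $f$,
$$|S|^2\le TZ,\qquad 0\le T\le1,\qquad\alpha^2T\le Z.\tag{12}$$

Write $\zeta=1-k\in\Delta$. If $\zeta$ lies in the first disc, then $|\zeta|^2\le\theta\operatorname{Re}\zeta$, so
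$$\operatorname{Re}k-|k|^2=\operatorname{Re}\zeta-|\zeta|^2\ge-\theta(\theta-1)\ge-0.55\,\delta/\mu.$$
If $\zeta$ lies in the second disc, then $|k|\ge\frac23$, so $f=1$. In that case $\operatorname{Re}k-\frac12|k|^2=\frac12(1-|\zeta|^2)\ge0$. In both cases,
$$\operatorname{Re}k-|k|^2\ge-\tfrac12f^2|k|^2-0.55\,\delta/\mu.$$
Jensen's inequality gives
$$|K-\tfrac12S|^2\le\Pi\big(|k|^2(1-\tfrac12f^2)^2\big)\le\Pi(|k|^2)-\tfrac34Z.$$
Combining the last two displays,
$$\operatorname{Re}\big[\overline K(1-E)\big]\ge\operatorname{Re}K-|K-\tfrac12S|^2\ge\tfrac14Z-0.55\,\delta/\mu.\tag{13}$$

*Step 3: the energy estimate.* Let $v=(1-E)y=(1+G)^{-1}y$. Then
$$\xi-y=-Ky+\varphi,\qquad v-\xi=Sy-\varphi.$$
Set
$$D=\mathcal E(U,\xi),\qquad M=\mu\int(1-w)Z|\hat y|^2.$$
By (7), $D\ge\delta\mathcal E(\xi)$ and $\mathcal E(y)\le1.01^2\mathcal E(\xi)$. Below, $\mathrm{Err}$ denotes an absolute constant times $\mu(\|\varphi\|_r\|\xi\|_r+\|\varphi\|_r^2)$.

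Parseval's identity and (13) give
$$\mu\,\mathcal E(\xi-y,v)\le-\tfrac14M+0.6D+\mathrm{Err}.$$
On the other hand, Proposition 3.1 and the arithmetic–geometric mean inequality give $\mathcal E(\rho\xi+N,v)\ge-\frac\rho2\mathcal E(v-\xi)$. With (6) and (12), this yields
$$\mu\,\mathcal E(\xi-y,v)\ge\mathcal E(U,v)-\tfrac\rho2\mathcal E(v-\xi)\ge D+\mathcal E(U,Sy)-\tfrac L\mu M-\mathrm{Err}.$$
Therefore
$$0.4D+\tfrac14M\le|\mathcal E(U,Sy)|+\tfrac L\mu M+\mathrm{Err}.\tag{14}$$

By (12) and Young's inequality,
$$|\mathcal E(U,Sy)|\le\int(1-w)\sqrt{TZ}\,|\hat U||\hat y|\le\tfrac18M+\frac3\mu\int T|\hat U|^2.$$
Since $|J|\le\theta$, we have $|\hat\xi|^2\le3|\hat y|^2+2|\hat\varphi|^2$. By (12), $\int T|\hat y|^2\le2M/(\alpha^2\mu)$. Proposition 3.2 now gives
$$\frac3\mu\int T|\hat U|^2\le\frac{36L^2}{\alpha^2\mu^2}M+384A^2\frac L\mu D+\mathrm{Err}.$$
Both $A^2$ and $1/\alpha$ are absolute multiples of $p^2$. So for a large absolute $C_0$,
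$$\frac L\mu+\frac{36L^2}{\alpha^2\mu^2}\le\frac18,\qquad384A^2\frac L\mu\le0.2.$$
Then (14) reduces to $0.2D\le\mathrm{Err}$. Since $D\ge\frac\delta2\|\xi\|_r^2$ and $\mu\ge\delta$, the claim follows. ∎

We can now prove the root test. Parts (a) and (b) together give (4).

**Theorem 3.1.** *Assume $(\Gamma_1)$–$(\Gamma_3)$ and consider the system (3).*

(a) *Let $\mu\ge C_0p^2L$ and $r\in(0,1)$, and suppose that $R(\delta/2,2\mu)<r^2$. Then, for all starting points and all $n\ge0$,*
$$\|x_n-x^*\|\le\frac{C_p\,\mu}{\delta\,(r-r^2)^p}\;r^n\max_{0\le j<p}\|x_j-x^*\|,$$
*where $C_p$ depends only on $p$.*

(b) *If $L\ge2\eta$, then $r^*\ge R(\delta,L/2)$ for every $\mu>0$.*

*Proof.* (a) Put $c=a+\mu b$ and $J=\mu b/c$. Since $\mu\in\Omega(\delta/2,2\mu)$, the zeros of the monic polynomial $c$ lie in $|z|<r^2$.

Let $|z|\ge r^2$. If $b(z)=0$, then $J(z)=0$. Otherwise $J(z)=\mu/(\mu-\lambda)$, where $\lambda=-a(z)/b(z)$ lies outside $\Omega(\delta/2,2\mu)$. The cases $\operatorname{Re}\lambda<\delta/2$ and $|\lambda|>2\mu$ place $J(z)$ in the first and second disc of $\Delta$, respectively. Thus $tJ$ is admissible for every $t\in[0,1]$.

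We do not yet know that the error sequence belongs to $\mathcal H$. To prove this we use the continuation argument of [18]. Let $\Lambda=C\mu/\delta$ be the constant in Proposition 3.3, and consider sequences $\xi$ that vanish for $n<0$. Call $t$ *good* if, for all such sequences, $\xi-tJy\in\mathcal H$ implies $\xi\in\mathcal H$. Clearly $0$ is good.

Let $t$ be good, and write $\|\cdot\|_{r,m}$ for the norm restricted to indices $n\le m$. Given $\xi$, we can redefine it recursively after time $m$ so that $\xi-tJy$ vanishes there. The new sequence lies in $\mathcal H$, so Proposition 3.3 gives
$$\|\xi\|_{r,m}\le\Lambda\|\xi-tJy\|_{r,m}.$$
Also $\|Jy\|_{r,m}\le2\|\xi\|_{r,m}$, because $(Jy)_n$ involves only earlier indices. If $t'\in[0,1]$ and $|t'-t|\le1/(4\Lambda)$, it follows that
$$\|\xi\|_{r,m}\le2\Lambda\|\xi-t'Jy\|_{r,m}\quad\text{for all }m.$$
Thus $t'$ is good. After finitely many steps, $1$ is good.

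Now let $\xi_n=x_n-x^*$ for $n\ge0$, let $\xi_n=0$ for $n<0$, and put $\varphi=\xi-Jy$. For every $n\in\mathbb Z$,
$$\sum_jc_j\varphi_{n+j}=\sum_jc_j\xi_{n+j}-\mu\sum_jb_jy_{n+j}.\tag{15}$$
By (3), the right side vanishes unless $-p\le n\le-1$. Since the zeros of $c$ lie in $|z|<r^2$, we get $\varphi\in\mathcal H$. Hence $\xi\in\mathcal H$ and
$$\|\xi\|_r\le\Lambda\|\varphi\|_r.\tag{16}$$

On the unit circle, $|c|\le2^p$ and $|\mu b|=|Jc|\le2^{p+1}$, which bounds the coefficients in (15). On $|z|=r$ we have $|c|\ge(r-r^2)^p$. Transforming (15) therefore gives
$$\|\varphi\|_r\le C_p'(r-r^2)^{-p}\max_{0\le j<p}\|\xi_j\|.$$
Together with (16) and $\|\xi_n\|\le r^n\|\xi\|_r$, this proves (a).

(b) Identify $\mathbb R^2$ with $\mathbb C$ and let $\lambda\in\Omega(\delta,L/2)$. The data $V(x)=(\lambda+\rho)x$ and $\psi(x)=\{\rho x\}$ satisfy $(\Gamma_1)$–$(\Gamma_3)$. They give $B(x)=\lambda x$ and $x^*=0$. For each zero $z$ of $a+\lambda b$, the sequence $x_n=z^n$ solves (3). ∎

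**Remark 3.1.** The constant $C_0$ given by this proof is large and has not been optimized. Part (a) makes no claim for smaller $\mu$.

### 3.3 Exponential convergence

Let $Q(s)=s^p+\sigma_{p-1}s^{p-1}+\dots+\sigma_1s$ have real coefficients, let $\tau>0$, and consider
$$Q(d/dt)\,x(t)+\tau B(x(t))=0.\tag{17}$$
Since $B$ is Lipschitz, each initial condition determines a unique global trajectory.

**Theorem 3.2.** *Assume $(\Gamma_1)$–$(\Gamma_3)$, $\mu\ge C_0p^2L$ and $\zeta>0$. Suppose that, for every $\lambda\in\Omega(\delta/2,2\mu)$, all zeros of $Q+\tau\lambda$ have real part less than $-2\zeta$. Then every trajectory of (17) satisfies $\|x(t)-x^*\|=O(e^{-\zeta t})$.*

*Proof.* Apply the explicit Euler method with step $h$ to the first order form of (17). This gives a system (3) with $a(z)=h^pQ((z-1)/h)$ and $b(z)=\tau h^p$. Its characteristic roots are $1+hs$, where $Q(s)+\tau\lambda=0$. By compactness, Theorem 3.1(a) applies with $r=e^{-\zeta h}$ for all small $h$.

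Here $J(z)=O(z^{-p})$, so the sequence $\varphi$ in (16) has the same first $p$ terms as $\xi$. By (15), it is the Euler sequence of the linear equation $(Q(d/dt)+\tau\mu)\varphi=0$, with initial data independent of $h$. Hence $\|\varphi_n\|=O(e^{-2\zeta nh})$, uniformly for small $h$.

By (16), $h\sum e^{2\zeta nh}\|\xi_n\|^2$ stays bounded as $h\to0$. Euler's method converges on compact intervals, so
$$\int_0^\infty e^{2\zeta t}\|x(t)-x^*\|^2\,dt<\infty.$$
Finally, write (17) as $(Q(d/dt)+\tau\mu)(x-x^*)=\tau\mu\,(Y(x)-x^*)$. Variation of constants and the Cauchy–Schwarz inequality turn the integral bound into the pointwise one. ∎

## 4 Optimal rates of inertial algorithms

Discretizing (17) with unit step and $p\le3$, in the manner of [4], gives
$$x_{n+1}=x_n+(1-\sigma)(x_n-x_{n-1})+\nu(x_{n-1}-x_{n-2})-\tau B(x_n).\tag{18}$$
The nonzero characteristic roots solve $\chi(z)=-\tau\lambda$, where
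$$\chi(z)=(z-1)\Big(1-\frac{1-\sigma}z-\frac\nu{z^2}\Big).$$
For $\nu=0$ we recover (2). If moreover $0<\sigma<2$, the Joukowski map $-\chi$ sends $\{|z|\ge1\}$ onto the closed exterior of an ellipse. Both roots then lie in the open unit disc exactly when
$$\Big(\frac{\operatorname{Re}\tau\lambda}{2-\sigma}-1\Big)^2+\Big(\frac{\operatorname{Im}\tau\lambda}\sigma\Big)^2<1.\tag{19}$$

**Theorem 4.1.** *Assume $(\Gamma_1)$–$(\Gamma_3)$. Let $\mu\ge9C_0L$ and $q=\delta/(12\mu)$. Choose the parameters of (18) in one of the following ways:*

(a) *order $p=1$: $\sigma=1$, $\nu=0$, $\tau=q/(3\mu)$;*

(b) *order $p=2$: $\sigma=2-\sqrt q$, $\nu=0$, $\tau=\sqrt q/(3\mu)$;*

(c) *order $p=3$: $\sigma=1$, $\nu=-\frac12$, $\tau=1/(7\mu)$.*

*Then, for an absolute constant $C$,*
$$\|x_n-x^*\|\le\frac{C\mu}{\delta(\tau\delta)^3}\Big(1-\frac{\tau\delta}{88}\Big)^n\max_{0\le j<p}\|x_j-x^*\|.$$
*For $\mu=9C_0L$, the error is thus reduced by a factor $\varepsilon\le\frac12$ within $O(\kappa^s\log(\kappa/\varepsilon))$ iterations, where $s=2,\frac32,1$, respectively.*

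*Proof.* Put $h=3\tau\mu$, so that $\tau\,\Omega(\delta/4,3\mu)=\Omega(qh,h)$. We first show that $R(\delta/4,3\mu)<1$. Let $\zeta=\tau\lambda\in\Omega(qh,h)$.

In case (a), $h=q$ and $|1-\zeta|^2\le1-2qh+h^2<1$.

In case (b), $h=\sqrt q=2-\sigma$ and $\sigma>1$. So the left side of (19) is at most $(1-q)^2+q<1$.

In case (c), $h=\frac37$ and $\chi(z)=(z-1)(1+\frac1{2z^2})$. We compute
$$\operatorname{Re}\chi(e^{i\omega})=(1-\cos\omega)(\cos\omega-\tfrac12).$$
This is nonnegative for $|\omega|\le\pi/3$, while $|\chi(e^{i\omega})|\ge\frac12$ for $\pi/3\le|\omega|\le\pi$. So no root meets the unit circle as $\zeta$ ranges over the connected set $\{\operatorname{Re}\zeta>0,\ |\zeta|<\frac12\}$. At $\zeta=0$ the roots are $1$ and $\pm i/\sqrt2$, and $\chi'(1)>0$. Hence all roots are inside the circle for small $\zeta>0$, and therefore on the whole set.

In each case $|\chi'|\le11$ on $\frac12\le|z|\le1$. Suppose that some $\lambda\in\Omega(\delta/2,2\mu)$ had a root with $1-\tau\delta/44\le|z|<1$. Then $z/|z|$ would be a root for some $\lambda'$ with $|\lambda'-\lambda|\le\delta/4$. Such a $\lambda'$ lies in $\Omega(\delta/4,3\mu)$, a contradiction. Thus
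$$R(\delta/2,2\mu)<1-\tau\delta/44\le(1-\tau\delta/88)^2,$$
and Theorem 3.1(a) applies. ∎

**Remark 4.1.** Algorithm (c) reads
$$x_{n+1}=x_n-\tfrac12(x_{n-1}-x_{n-2})-\frac1{7\mu}B(x_n).$$
Each step uses one evaluation of $V$ and one projection, as in (2). The parameters require no knowledge of $\eta$ or $\rho$.

None of the three exponents can be lowered. Part (a) below adapts the spectral argument of [9]. Part (b) adapts the classical construction with a resisting oracle [19, 20].

**Theorem 4.2.** *Let $L\ge4\eta$.*

(a) *For all real $\sigma,\tau$ and all $\mu>0$, algorithm (2) has $r^*\ge1-23\kappa^{-3/2}$. If $\sigma\le1$, then $r^*\ge1-64\kappa^{-2}$.*

(b) *Let $d\ge3n+3$. Consider any deterministic algorithm that knows $\psi$ and evaluates $V$ at $n$ points. There is a problem satisfying $(\Gamma_1)$–$(\Gamma_3)$, with $x^*\neq0$, on which its output $\tilde x$ satisfies*
$$\|\tilde x-x^*\|\ge2^{-1/2}(1-2/\kappa)^{n+1}\|x^*\|.$$

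*Proof.* (a) By Theorem 3.1(b), it suffices to bound $R=R(\delta,L/2)$ from below. We may assume $R<1$. The product of the roots is $1-\sigma$, so $0<\sigma<2$. Put $t=\tau L$. Condition (19) at $\lambda=L/2$ and at $\lambda=\delta+iL/4$ gives
$$0<t<4(2-\sigma),\qquad t(2-\sigma)<32\sigma^2/\kappa.$$
Hence $t/\sigma<\sqrt{128/\kappa}$. If $\sigma\le1$, then also $t/\sigma<32/\kappa$.

For $\lambda=\delta$, the roots satisfy
$$(1-z_1)(1-z_2)=\tau\delta,\qquad(1-z_1)+(1-z_2)=\sigma+\tau\delta.$$
So one root lies within $2\tau\delta/\sigma$ of $1$. Therefore $1-R\le2t/(\sigma\kappa)$, which gives both bounds.

(b) Take $\psi(x)=\{\rho x\}$, $\ell=L/4$ and $m=2n+2$. Let $\vartheta\in(0,1)$ solve $\ell\vartheta^2+\delta\vartheta=\ell$. Then
$$1-\vartheta=\frac{\delta\vartheta}{\ell(1+\vartheta)}\le\frac2\kappa.$$
For orthonormal vectors $u_1,\dots,u_m$ define
$$H=\sum_{j<m}(u_ju_{j+1}^\top-u_{j+1}u_j^\top)+\vartheta u_mu_m^\top,\qquad V(x)=\eta x+\ell Hx-\ell u_1.$$
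The matrix $H$ is monotone and $\|H\|\le3$, so $(\Gamma_2)$ holds. The solution of $V(x)=\rho x$ is $x^*=\sum_j\vartheta^ju_j$.

Choose the vectors while the algorithm runs. After the $i$-th query, pick $u_{i+1}$ orthogonal to the earlier vectors and to all queries so far. All later vectors will also be orthogonal to these queries. The $i$-th answer then depends only on $u_1,\dots,u_{i+1}$, so the answers are consistent. Finally, pick $u_{n+2},\dots,u_m$ orthogonal to $\tilde x$ as well. Then
$$\|\tilde x-x^*\|^2\ge\sum_{j=n+2}^{m}\vartheta^{2j}\ge\tfrac12\vartheta^{2n+2}\|x^*\|^2.\qquad∎$$

Thus positive inertia in (2) does not improve the worst-case exponent of the first order method. Negative inertia improves it to $3/2$, and order three is the least at which (18) is optimal.

## 5 Applications

### 5.1 Classical variational inequalities

Let $g$ be proper, convex and lower semicontinuous, and let $V$ satisfy $(\Gamma_2)$. The inclusion $0\in V(x)+\partial g(x)$ contains the VIP as the case of an indicator function. Put
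$$Y(x)=\operatorname{prox}_{g/\mu}(x-V(x)/\mu),\qquad B=\mu(I-Y),\qquad N=B-V.$$
Then $N(x)\in\partial g(Y(x))$. Proposition 2.1 holds with $\rho=0$ and
$$\beta_x(u)=g(u)-g(Y(x))-\langle N(x),u-Y(x)\rangle,$$
where (5) is now an identity. The examples used for the lower bounds correspond to $g=0$. Hence Theorems 3.1, 3.2, 4.1 and 4.2 also hold for this class, with $\kappa=L/\eta$.

### 5.2 Traffic assignment

The road pricing model of [3, 4] is the IQVIP with mapping $W$, the negative of the link flow, and constraint set $-x-\Psi$, where $\Psi$ is a box. Suppose that $W$ is merely monotone and $L_0$-Lipschitz. The residual is
$$W(x)-P_{-x-\Psi}(W(x)-\mu x)=W(x)+x-P_{-\Psi}(W(x)+x-\mu x).$$
This is the residual of a problem with $\eta=1$, $L=L_0+1$ and $\rho=0$. So the algorithm of Remark 4.1, with $\mu=9C_0L$, finds the tolls to relative accuracy $\varepsilon$ after $O(L\log(L/\varepsilon))$ observations of the flows. Strong monotonicity of $W$ is not required.

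## References

1. B. He, X. He, H. X. Liu, Solving a class of constrained "black-box" inverse variational inequalities, *European J. Oper. Res.* 204 (2010).
2. S. Dey, S. Reich, A neural network for solving inverse quasi-variational inequalities, arXiv:2204.05707.
3. T. Q. Trinh, P. T. Vuong, The projection algorithm for inverse quasi-variational inequalities with applications to traffic assignment and network equilibrium control, *Optimization* (2024).
4. P. V. Hai, T. Q. Trinh, P. T. Vuong, Second order continuous and discrete dynamical systems for solving inverse quasi-variational inequalities, arXiv:2601.11300.
5. N. V. Tran, Second-order dynamical systems with fixed-time stability for inverse quasi-variational inequality problems, arXiv:2612.30359.
6. N. V. Tran, Third-order dynamical systems for generalized inverse mixed variational inequality problems, arXiv:2602.11817.
7. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, *AISTATS* (2020).
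8. G. Gidel et al., Negative momentum for improved game dynamics, *AISTATS* (2019).
9. G. Zhang, Y. Wang, On the suboptimality of negative momentum for minimax optimization, arXiv:2008.07459.
10. G. Zhang, X. Bao, L. Lessard, R. Grosse, A unified analysis of first-order methods for smooth games via integral quadratic constraints, *J. Mach. Learn. Res.* 22 (2021).
11. P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.* 60 (1995).
12. Yu. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.* 31 (2011).
13. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
14. S. Boyd, J. Doyle, Comparison of peak and RMS gains for discrete-time systems, *Systems Control Lett.* 9 (1987).
15. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).
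16. R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter, ε-Enlargements of maximal monotone operators: theory and applications, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer (1999).
17. R. D. C. Monteiro, B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM J. Optim.* 20 (2010).
18. A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, *IEEE Trans. Automat. Control* 42 (1997).
19. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).
20. J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, *Math. Program.* 194 (2022).
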